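# Adam Accumulates Compression Error under Every Protocol: Tight Tracking Bounds for Gaussian Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Error compensation keeps the accumulated compression error of momentum SGD bounded. Tang et al. (2021) observed that its standard form fails for Adam, and designed 1-bit Adam to freeze the variance instead. We show that no other scheme restores this property.

Consider $n\ge2$ workers with independent Gaussian gradients of bounded, deterministic means. Per coordinate and step, each worker sends $B$ bits and the server broadcasts $B'$ bits. After $T\ge B+3$ steps at learning rate $\gamma$, every interactive protocol misses the uncompressed Adam iterate by a mean squared error of $\Omega(\gamma^2T\,4^{-B-\min\{B,B'\}})$ per coordinate. For $B,B'\ge1$, an online protocol that knows the gradient distribution matches this up to a constant factor and an additive $O(\gamma^2)$. The constants do not depend on $n$ or on the dimension.

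For Adam's variance term we also find the leading constant. The optimal mean squared error is asymptotic to $2(1-\frac1n)\frac{1-\beta_2}{1+\beta_2}\sigma^416^{-B}$ for long runs, high dimension, ample downlink and $\beta_2\to1$, where $\sigma^2$ is the variance of the averaged gradient. These results concern reproducing Adam's trajectory, and do not rule out matching its convergence rate.

## 1 Introduction

Error compensation works because rounding errors telescope. On a given sequence of gradients, compensated SGD differs from uncompressed SGD by one rounding error, however long it runs.

Tang et al. (2021, Section 4.2) point out that this cancellation breaks inside Adam's variance term. Their 1-bit Adam therefore stops updating the variance after a warmup. Their argument treats the standard compensation rule. It leaves open whether extra buffers, vector quantization or more rounds of interaction could keep the variance adaptive and still give a bounded error.

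We show that nothing can, at any finite bit rate, and we determine how small the error can be made. The obstacle is the product of rounding errors held by different machines.

**(Contributions)** In the Gaussian model of Assumption 1, we prove the following.

- Every protocol accumulates a squared error that is linear in $T$ (Theorem 1). If each mean gradient keeps its sign and stays away from zero, the bound for long runs is uniform as $\beta_2\to1$. A stable variance therefore does not remove the effect.
- For smooth losses with bounded gradients, the lower bound persists up to small horizons of order $1/\gamma$, provided $\beta_1^2<\beta_2$ and Adam's offset $\eta$ is positive (Corollary 1).
- A protocol that knows the gradient distribution attains the lower bound up to constants, for long runs and at least one bit each way (Theorem 2). With $B$ bits each way its error scales as $16^{-B}$, the square of the usual quantization error $4^{-B}$.
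- For the variance term we give a lower bound whose constant is asymptotically exact (Theorem 3).

## 2 Related Work

**Error-compensated compression:** The technique is due to Seide et al. (2014). Stich et al. (2018) and Karimireddy et al. (2019) proved convergence guarantees. Berg Thomsen et al. (2026) give tight rates for specific error-feedback algorithms. Our lower bounds instead cover all protocols with a given bit budget.

**Compressed Adam:** 0/1 Adam (Lu et al., 2022) updates the variance intermittently. Chen et al. (2020) compress locally computed Adam updates, and Wang et al. (2022) form the moments from compressed gradient estimates. These works prove convergence of modified optimizers. We know of no earlier protocol-independent bound for following Adam itself.

**Communication complexity:** Inner products are hard to approximate by the Gap-Hamming bound (Chakrabarti and Regev, 2012; Vidick, 2012; Hadar et al., 2019), and Ghadiri et al. (2024) treat high precision. The closest result is that of Ordentlich and Polyanskiy (2024). For Gaussian inner products without interaction, they find the optimal distortion $2\cdot4^{-B}-16^{-B}$ above about $0.906$ bits. Our use of conditional covariances follows their work and Vidick's.

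Abelson (1980) introduced mixed derivatives as an obstruction, for exact computation with smooth real-valued messages. Gopalan et al. (2025) improve distributed estimation by treating the additive part of a function separately, as our protocol also does.

Adam's iterate is neither bilinear nor a sum of independent terms, and we need constants that stay fixed as $T$ grows. The new steps are a two-scale inequality (Lemma 4) and an entropy bound for the derivative of Adam's iterate (Lemma 6).

## 3 Motivation and Insights

This section is informal. The proofs are in the Supplementary.

### 3.1 Non-linearity alone is not the obstacle

A single worker can run Adam exactly and apply error compensation to the resulting updates. The difficulty appears only when the gradient is averaged over workers before it is squared.

### 3.2 No machine knows the product of two rounding errors

Suppose worker $i$ sends $g^{(i)}-e^{(i)}$, where $e^{(i)}$ is its rounding error. Let $g$ and $e$ be the averages over workers. The server obtains $\tilde g=g-e$ and broadcasts $\check g=\tilde g-e'$. Then

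$$
g^2=\underbrace{\tilde g^2}_{\text{server}}+\frac1n\sum_i\underbrace{\Big(2\check g e^{(i)}+\frac{(e^{(i)})^2}{n}\Big)}_{\text{worker } i}+\underbrace{2e'e+\frac1{n^2}\sum_{i\ne k}e^{(i)}e^{(k)}}_{\text{no single machine}}. \tag{1}
$$

A term known to one machine can be compensated. The remaining terms have variances of order $4^{-B-B'}$ and $16^{-B}$, and they add up like a random walk.

### 3.3 A stable variance still moves the iterate

One squared gradient changes the variance by only $O(1-\beta_2)$, but the change lasts for about $1/(1-\beta_2)$ steps. If the momentum keeps its sign over that period, the total effect on the iterate is of order $\gamma$ for every $\beta_2$.

## 4 Sensitivity-Compensated Adam

**Problem setting.** At step $t$, worker $i$ has the gradient

$$g_t^{(i)}=\mu_t+\sigma\sqrt n\,z_t^{(i)}\in\mathbb R^d,$$

where the $z_t^{(i)}$ are independent standard Gaussian vectors. The average $g_t=\frac1n\sum_i g_t^{(i)}$ has variance $\sigma^2$ per coordinate, as it would at a fixed total batch size. Uncompressed Adam, in the form used by Tang et al., is the coordinatewise recursion

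$$
m_t=\beta_1m_{t-1}+\alpha_1g_t,\qquad v_t=\beta_2v_{t-1}+\alpha_2g_t^2,\qquad x_t=x_{t-1}-\gamma\, m_t\psi(v_t). \tag{2}
$$

Here $\alpha_k=1-\beta_k$ and $\psi(v)=1/(\sqrt v+\eta)$.

A **$(B,B')$-protocol** runs for any fixed number of rounds. Workers send messages to a server, which has no data of its own and broadcasts to all workers. Each message uses a prefix-free code fixed in advance. Over $T$ steps, each worker sends at most $BdT$ bits in expectation, and the server broadcasts at most $B'dT$.

All parameters and all auxiliary randomness are public. In the lower bounds, workers may see their entire input in advance, and only the server has to produce the estimate. Our upper bounds are *online*: after step $t$, all machines hold the same estimate, computed from the first $t$ gradients.

**Notations and definitions.**

- For one coordinate, $F_t(g)=\sum_{k\le t}m_k\psi(v_k)$, so that $x_t=x_0-\gamma F_t(g)$.
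- $\mathcal R=4^{-B-\min\{B,B'\}}$.
- $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$, and $\|\cdot\|_{\rm F}$ is the Frobenius norm.
- $H$, $h$ and $I$ are entropy, differential entropy and mutual information. Logarithms are to base 2, and $\log^-x=\max\{0,-\log x\}$.

### 4.1 Why locally known sums are cheap

We use subtractive dithering (Schuchman, 1964). Let $\Delta=s2^{-\ell}$, and let $u$ be fresh, public and uniform on $[-\Delta/2,\Delta/2]$. Define

$$Q_{s,\ell}(X)=\Delta\cdot\operatorname{round}\big((X+u)/\Delta\big)-u.$$

Given $X$ and all earlier variables, the error $X-Q_{s,\ell}(X)$ is uniform on $[-\Delta/2,\Delta/2]$. Encode the integer by its sign, its $\ell$ lowest bits, and the remaining quotient in unary. If $\|X\|_2\le s$, this takes at most $\ell+4$ bits in expectation.

The following lemma is ordinary error compensation.

**Lemma 1.** *Let the server hold a real sequence $S^{(0)}_t$ and let worker $i$ hold $S_t^{(i)}$, all starting at zero. Put $\bar S_t=\frac1n\sum_{i\ge1}S^{(i)}_t$. Suppose the increments of $S^{(0)}$ and $\bar S$ have $L^2$ norm at most $s$, and those of each worker's sequence at most $s\sqrt n$. For every integer $k\ge1$, there is an online protocol using $4/k$ bits per step on each link whose output satisfies $\|\hat S_t-S_t^{(0)}-\bar S_t\|_2\le7ks$ for all $t$.*

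For momentum SGD, take $S_t^{(i)}$ to be the sum of worker $i$'s local momenta. Half a bit each way then gives a squared tracking error of $O(\gamma^2)$ per coordinate at all times.

### 4.2 The algorithm

In Algorithm 1, each worker computes the first-order effect of its own rounding errors on Adam's iterate. These effects are summed using Lemma 1. What remains is

$$
R_t=F_t(g)-F_t(\tilde g)-\langle\nabla F_t(\check g),e\rangle. \tag{3}
$$

The server adds the deterministic number $\mathbb ER_t$, which requires knowing the gradient distribution.

> **Algorithm 1** (one coordinate, $B,B'\ge5$, means bounded by $M$)
>
> **Initialize** $\ell=\lfloor B\rfloor-5$, $\ell'=\lfloor\min\{B,B'\}\rfloor-5$, $s_0=M+\sigma$, and $\dot m^{(i)}_0=\dot v^{(i)}_0=S_0^{(i)}=0$.
>
> **For** $t=1,\dots,T$:
>
> 1. **(Worker $i$)** Send $Q_{s_0\sqrt n,\ell}(g_t^{(i)})$ and keep its error $e_t^{(i)}$.
> 2. **(Server)** Average the messages to get $\tilde g_t$. Broadcast $\check g_t=Q_{2s_0,\ell'}(\tilde g_t)$. Set $S_t^{(0)}=F_t(\tilde g)+\mathbb ER_t$.
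> 3. **(Worker $i$)** Compute the Adam moments $\check m_t,\check v_t$ of the stream $\check g$, and update
> $$\dot m_t^{(i)}=\beta_1\dot m^{(i)}_{t-1}+\alpha_1e_t^{(i)},\qquad \dot v^{(i)}_t=\beta_2\dot v^{(i)}_{t-1}+2\alpha_2\check g_te_t^{(i)},$$
> $$S_t^{(i)}=S_{t-1}^{(i)}+\psi(\check v_t)\,\dot m_t^{(i)}+\check m_t\psi'(\check v_t)\,\dot v_t^{(i)}.$$
> 4. **(All)** Obtain $\hat S_t$ from Lemma 1 with $k=8$, and set $\hat x_t=x_0-\gamma\hat S_t$.

## 5 Theoretical Analysis

**Assumption 1.**

1. **Parameters:** $n\ge2$, $\beta_1\in(0,1)$, $\beta_2\in[\frac12,1)$, $\eta\ge0$ and $\sigma>0$.
2. **Bounded means:** the $\mu_t$ are deterministic, with $|\mu_{t,j}|\le M$.
3. **Warm start:** $x_0,m_0,v_0$ are deterministic, with $|m_{0,j}|\le M$ and $1/M\le v_{0,j}\le M$.

**Theorem 1.** *Under Assumption 1, if $T\ge B+3$, every $(B,B')$-protocol satisfies*

$$\mathbb E\|\hat x_T-x_T\|^2\ \ge\ c\,\gamma^2dT\,4^{-B-\min\{B,B'\}},$$

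*where $c>0$ depends only on $\beta_1,\beta_2,\sigma,\eta,M$.*

*Suppose also that for each $j$ the means $\mu_{t,j}$ have one sign and magnitude at least $\mu_*>0$, and that $T\ge\alpha_2^{-1}\log\alpha_2^{-1}$. Then $c$ can be chosen to depend on $\mu_*$ instead of $\beta_2$.*

The total variance of $x_T$ is $O(\gamma^2dT)$ by Lemma 2. So at any fixed bit rate, a constant fraction of the randomness in Adam's iterate cannot be recovered. The same lower bound holds when the gradients depend on the iterate.

**Corollary 1.** *Keep parts 1 and 3 of Assumption 1, and let $\eta>0$ and $\beta_1^2<\beta_2$. Let $f$ have an $L$-Lipschitz gradient whose entries are bounded by $M$. Run (2) with $\nabla f(x_{t-1})$ in place of $\mu_t$. Let every machine know $f$, and let worker $i$ know its own noise. There is $c>0$, depending only on $\beta_1,\beta_2,\sigma,\eta,M$, such that every $(B,B')$-protocol satisfies*

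$$\mathbb E\|\hat x_T-x_T\|^2\ge c\,\gamma^2dT\mathcal R\qquad\text{whenever}\qquad B+3\le T\le \frac{c\sqrt{\mathcal R}}{\gamma L}.$$

Next, the dependence on both budgets in Theorem 1 is optimal.

**Theorem 2.** *Under Assumption 1, for all $B,B'\ge1$ there is an online $(B,B')$-protocol, depending on the gradient distribution, such that for all $t\le T$,*

$$\mathbb E\|\hat x_t-x_t\|^2\ \le\ C\gamma^2d\,\big(t\,4^{-B-\min\{B,B'\}}+1\big).$$

*The constant $C$ depends only on $\beta_1,\sigma,\eta,M$.*

Thus for long runs, a downlink wider than the uplink gains only a constant factor. With equal budgets, matching the bounded error of momentum SGD over $T$ steps takes $\frac14\log T\pm O(1)$ bits per coordinate and step.

Constant factors matter at one bit. For the variance term we determine the constant. Let

$$V^*=2\Big(1-\frac1n\Big)\frac{1-\beta_2}{1+\beta_2}\,\sigma^4\,16^{-B}.$$

**Theorem 3.** *Let Assumption 1 hold.*

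*(a) For every $B'$, every $(B,B')$-protocol satisfies*

$$\frac1{dT}\sum_{t=1}^T\mathbb E\|\hat v_t-v_t\|^2\ \ge\ V^*\prod_{k=1}^T(1-\beta_2^{2k})^{1/T}.$$

*The product tends to 1 as $T\to\infty$.*

*(b) For $B,\delta>0$ there exist $d_0$, $B'$ and $\beta_*<1$, depending only on $B,\delta,\sigma,M$, with the following property. If $d_0$ divides $d$ and $\beta_2\ge\beta_*$, then an online $(B,B')$-protocol achieves $\frac1d\mathbb E\|\hat v_t-v_t\|^2\le(1+\delta)V^*$ for all $t$.*

For example, take $\beta_2=0.999$, zero means and many workers. Freezing the variance at its ideal value $\sigma^2$ gives a long-run relative root mean squared error of about $3.2\%$. No protocol with a one-bit uplink can reduce this below about $0.79\%$.

## 6 Conclusions

The failure of error compensation that motivated 1-bit Adam is a limit on communication itself. For Gaussian gradients with deterministic means and at least one bit each way, the optimal squared tracking error grows at rate $\Theta(\gamma^24^{-B-\min\{B,B'\}})$ per coordinate and step.

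Our matching protocol uses the gradient distribution, and we have not evaluated it experimentally. Attaining the same rate without that knowledge remains open, as does the exact constant in Theorem 1.

---

# Supplementary

Unless stated otherwise, the constants $c,C>0$ depend only on $\beta_1,\sigma,\eta,M$ and on the order of any moment being bounded. In particular, they do not depend on $\beta_2$.

## 7 Standard facts and the regularity of Adam

We use the following facts (Cover and Thomas, 2006; Boucheron et al., 2013; Horn and Johnson, 2013).

- **(F1)** For $X\in\mathbb R^N$, $\det\operatorname{Cov}(X)^{1/N}\ge4^{h(X)/N}/(2\pi e)$. For positive semidefinite $N\times N$ matrices, $\operatorname{tr}(\Sigma\Sigma')\ge N(\det\Sigma\det\Sigma')^{1/N}$.
- **(F2) Entropy power inequality.** For independent vectors with finite entropies and second moments, $h(k^{-1/2}\sum_{i\le k}X_i)\ge\frac1k\sum_i h(X_i)$.
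- **(F3) Gaussian Poincaré inequality.** For a standard Gaussian vector $z$, $\operatorname{Var}\phi(z)\le\mathbb E\|\nabla\phi(z)\|^2$. For $\rho$-correlated standard Gaussian vectors with $0\le\rho\le1$, $\mathbb E(\phi(z)-\phi(z'))^2\le2(1-\rho)\mathbb E\|\nabla\phi(z)\|^2$. The latter follows from the Hermite expansion and $1-\rho^k\le k(1-\rho)$.
- **(F4) Efron–Stein inequality.** For a function $Y$ of independent inputs, $\operatorname{Var}Y\le\frac12\sum_s\mathbb E(Y-Y^{[s]})^2$, where $Y^{[s]}$ has input $s$ resampled.
- **(F5) Oppenheim's inequality.** For positive semidefinite matrices and the entrywise product $\circ$, $\det(\Sigma\circ\Gamma)\ge\det\Sigma\cdot\prod_s\Gamma_{ss}$.
- **(F6) Gaussian source coding.** For $r,\epsilon>0$, some block length admits a finite code with at most $r$ bits per standard Gaussian entry and mean squared error at most $4^{-r}+\epsilon$ per entry.

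Direct differentiation gives $\psi'<0$, $|\psi^{(k)}(v)|\le C_kv^{-k-1/2}$ and $1/|\psi'(v)|\le C(1+v^2)$. Since $v_t\ge\beta_2^tv_0>0$, each $F_t$ is smooth with polynomially bounded derivatives.

**Lemma 2.** *Let the real triples $(u_t,p_t,q_t)$ be independent over $t$. Suppose their moments of each order, and the densities of the $u_t$, are bounded uniformly in $t$. Run (2) on $u$. With constants that also depend on these bounds:*

*(a) $m_t$, $v_t$ and $1/v_t$ have moments of each order bounded by $C$.*

*(b) $\mathbb E\|\nabla^2F_t(u)\|_{\rm F}^2\le Ct$.*

*(c) Each of $F_t(u)$, $\langle\nabla F_t(u),p\rangle$ and $p^\top\nabla^2F_t(u)q$ has variance at most $Ct$, and has increments in $t$ of $L^2$ norm at most $C$.*

*Proof.* (a) Positive moments follow from Minkowski's inequality. For the moment of order $-r$, write $v_t=\alpha_2\sum_{k\ge0}\beta_2^kY_{t-k}$, where $Y_s=u_s^2$ for $s\ge1$ and $Y_s=v_0$ otherwise. Fix an integer $l>2r$, and let $W_j=\sum_{k=jl}^{jl+l-1}Y_{t-k}$. Since $\beta_2\ge\frac12$ and $1-\beta_2^l\le l\alpha_2$,

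$$v_t\ge\frac{2^{1-l}}{l}\sum_{j\ge0}(1-\beta_2^l)\beta_2^{jl}\,W_j .$$

The weights in the sum add to one. Each block either contains $v_0$ or satisfies $\Pr(W_j\le x)\le Cx^{l/2}$. In both cases $\mathbb EW_j^{-r}\le C$, and convexity gives $\mathbb Ev_t^{-r}\le C$.

(b) Let $w_k=\alpha_1\beta_1^k+\alpha_2\beta_2^k$ for $k\ge0$ and $w_k=0$ otherwise, so that $\sum_kw_k=2$. The momentum is affine in $u$, and

$$|\partial_sm_k|\le w_{k-s},\qquad|\partial_sv_k|\le2|u_s|w_{k-s},\qquad|\partial_s\partial_{s'}v_k|\le2w_{k-s}\mathbf 1_{s=s'}.$$

By (a) and Hölder's inequality,

$$\|\partial_s\partial_{s'}F_t\|_2\le C\Big(\mathbf 1_{s=s'}+\sum_kw_{k-s}w_{k-s'}\Big).$$

For each $s$, these bounds sum over $s'$ to at most $C$. This proves (b).

(c) Each quantity has the form $\sum_{k\le t}\Phi(X_k)$. The vector $X_k$ lists the $\beta_1$-moving averages of $u,p,q$ and the $\beta_2$-moving averages of $u^2,up,uq,pq$. The function $\Phi$ is a fixed polynomial in these averages and in $\psi(v_k),\psi'(v_k),\psi''(v_k)$. So (a) bounds the increments.

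Resampling the triple at time $s$ changes $X_k$ to some $X_k'$ with $\|X_k-X_k'\|_4\le Cw_{k-s}$. On the segment between them, the variance entry is at least $\min\{v_k,v_k'\}$. By (a), the supremum of $\|\nabla\Phi\|$ on this segment has $L^4$ norm at most $C$. The whole sum therefore changes by at most $C\sum_kw_{k-s}\le C$ in $L^2$. Now apply (F4). ∎

## 8 Proof of Theorem 1

We need four lemmas. Write $Z^i$ for all of worker $i$'s noise, $U_i$ for all its messages, $V$ for all broadcasts, and $W$ for the public randomness. Prefix-free coding gives $H(U_i|W)\le BdT$ and $H(V|W)\le B'dT$. The first lemma is the usual product property of protocols.

**Lemma 3.** *For $A\subseteq[n]$, let $\Pi_A=(W,V,(U_i)_{i\in A})$. Given $\Pi_A$, the inputs $Z^i$ for $i\in A$ and the block $Z^{A^c}$ are mutually independent. Moreover, $I(Z^i;\Pi_A)\le BdT$ for $i\in A$, and $I(Z^{A^c};\Pi_A)\le B'dT$.*

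*Proof.* Merge the server and the workers outside $A$ into one party, whose messages are the broadcasts. Given $W$ and the earlier messages, the next message depends on one party's input only. Conditioning on it therefore preserves independence.

In the chain rule for the information about one party's input, the other parties' messages contribute zero. Its own messages contribute at most their joint entropy given $W$. ∎

The next lemma splits each input into a coarse and a fine part. It pairs each party's coarse part with the other's fine part, so that the available information is counted exactly once.

**Lemma 4 (two-scale inequality).** *Let $a,b\in\mathbb R^T$ be independent standard Gaussians, and let $G(a,b)$ be smooth with polynomially bounded derivatives. Let $S\subseteq[T]$ have size $N\ge1$. Suppose that $0<\kappa^2\le K$ and*

$$\mathbb E\|\nabla^2G\|_{\rm F}^2\le KN,\qquad \min\big\{h(\nabla_{a_S}G\mid a),\ h(\nabla_{b_S}G\mid b)\big\}\ge\tfrac N2\log(2\pi e\kappa^2).$$

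*If $a$ and $b$ are independent given $\Pi$, and $I(a;\Pi)+I(b;\Pi)\le JN$, then*

$$\mathbb E\operatorname{Var}(G\mid\Pi,b)\ge\frac{\kappa^4}{32K}\,N\,4^{-J}.$$

*Proof.* **Splitting.** Fix $r\in(0,1)$ and put $\rho=\sqrt{1-r^2}$. Take a fresh standard Gaussian $\xi\in\mathbb R^S$, and define

$$\bar a_S=\rho a_S+r\xi,\qquad\bar a_{S^c}=a_{S^c},\qquad a'=ra_S-\rho\xi .$$

Then $\bar a$ and $a'$ are independent standard Gaussians, and $a_S=\rho\bar a_S+ra'$. Define $\bar b,b'$ in the same way with another fresh Gaussian. The pairs $(\bar a,a')$ and $(\bar b,b')$ are independent given $\Pi$. Set

$$J_1=\frac{I(\bar a;\Pi)+I(b';\Pi\mid\bar b)}N,\qquad J_2=\frac{I(\bar b;\Pi)+I(a';\Pi\mid\bar a)}N.$$

The chain rule gives $J_1+J_2\le J$.

**Linearization.** Let $p=\nabla_{a_S}G(\bar a,\bar b)$ and $q=\nabla_{b_S}G(\bar a,\bar b)$. Define $\mathcal E$ by

$$G(a,b)=\mathbb E[G\mid\bar a,\bar b]+r\langle p,a'\rangle+r\langle q,b'\rangle+\mathcal E. \tag{4}$$

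Then $\mathbb E[\mathcal E\mid\bar a,\bar b]=0$. Write $\nabla_S$ for the gradient in $(a_S,b_S)$. Apply the first part of (F3) in $(a',b')$, and then the second part with $1-\rho\le r^2$:

$$\mathbb E\mathcal E^2\le r^2\,\mathbb E\|\nabla_SG(a,b)-\nabla_SG(\bar a,\bar b)\|^2\le2r^4KN. \tag{5}$$

**Projection.** Let $\hat G=\mathbb E[G\mid\Pi,b]$ and $\delta=\mathbb E(G-\hat G)^2/N$. Condition on $(\Pi,\bar b)$, so that $X=(\bar a,a')$ and $b'$ are independent. Let $\mathbb E_X$ and $\mathbb E_{b'}$ average over these conditional laws.

The operator $(\mathrm{Id}-\mathbb E_X)(\mathrm{Id}-\mathbb E_{b'})$ is an orthogonal projection. It removes every function of $X$ alone or of $b'$ alone. By (4), it maps $G-\hat G-\mathcal E$ to

$$r\langle q-\mathbb E_Xq,\ b'-\mathbb E_{b'}b'\rangle.$$

Let $\Sigma_q$ and $\Sigma_{b'}$ be the conditional covariances. Using (5),

$$r^2\,\mathbb E\operatorname{tr}(\Sigma_q\Sigma_{b'})\le N\big(\sqrt\delta+\sqrt{2K}\,r^2\big)^2. \tag{6}$$

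**Entropy.** The pair $(\bar a,\bar b)$ has the law of $(a,b)$. Also, $I(q;\Pi\mid\bar b)\le I(\bar a;\Pi\mid\bar b)=I(\bar a;\Pi)$. Hence

$$h(q\mid\Pi,\bar b)\ge\tfrac N2\log(2\pi e\kappa^2)-I(\bar a;\Pi),\qquad h(b'\mid\Pi,\bar b)=\tfrac N2\log(2\pi e)-I(b';\Pi\mid\bar b).$$

By (F1) and Jensen's inequality, the left side of (6) is at least $Nr^2\kappa^24^{-J_1}$.

Now condition on $(\Pi,\bar a)$ instead, and use the independent blocks $a'$ and $(\bar b,b')$. The projection again removes $\hat G$, so the same inequality holds with $J_2$. One of $J_1,J_2$ is at most $J/2$. Therefore, for every $r\in(0,1)$,

$$\sqrt\delta\ge r\kappa2^{-J/2}-\sqrt{2K}\,r^2 .$$

Choosing $r=\kappa2^{-J/2}/(2\sqrt{2K})$ gives $\delta\ge\kappa^44^{-J}/(32K)$. ∎

It remains to verify the entropy condition for Adam. Fix one coordinate. Differentiating $F_T$ gives

$$
y_t:=\frac{\partial F_T}{\partial g_t}=\alpha_1\sum_{k=t}^T\beta_1^{k-t}\psi(v_k)+2\Lambda_tg_t,\qquad\Lambda_t=\alpha_2\sum_{k=t}^T\beta_2^{k-t}m_k\psi'(v_k). \tag{7}
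$$

We call the additional hypotheses of Theorem 1 the *signed case*. In that case, constants may also depend on $\mu_*$.

**Lemma 5.** *For $t\ge2$, $\big\|\log^-|\Lambda_t|\big\|_2\le C+\log\alpha_2^{-1}$. In the signed case, $\sum_{t=3}^T\mathbb E\log^-|\Lambda_t|\le CT$.*

*Proof.* Write $(\sqrt{\beta_2}\,g_{t-1},g_t)=\varrho(\cos\theta,\sin\theta)$. Fix $\varrho$ and all the other gradients. For $k\ge t$, the variance $v_k$ does not depend on $\theta$. The part of $m_k$ that does is

$$\alpha_1\beta_1^{k-t}(\beta_1g_{t-1}+g_t)=\alpha_1\beta_1^{k-t}\sqrt{1+\beta_1^2/\beta_2}\;\varrho\cos(\theta-\theta_0),$$

for a fixed angle $\theta_0$. Since $\psi'<0$, these contributions to $\Lambda_t$ cannot cancel. Thus

$$\Lambda_t=A_0-A_1\cos(\theta-\theta_0),\qquad A_1\ge\alpha_1\alpha_2\varrho\,|\psi'(v_t)|,$$

where $A_0$ and $A_1$ do not depend on $\theta$.

The density of $(\sqrt{\beta_2}\,g_{t-1},g_t)$ is at most $C\exp(-\varrho^2/(4\sigma^2))$. For any real $u$, the angles with $|u-\cos\theta|\le x$ have measure at most $C\sqrt x$. Integrating in polar coordinates gives $\Pr(|\Lambda_t|\le xA_1)\le C\sqrt x$. Both $\log^-\varrho$ and $\log^-|\psi'(v_t)|$ have bounded $L^2$ norm, and the first claim follows.

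In the signed case, assume by symmetry that the means are positive. By the first claim, we may also assume that $\alpha_2$ is below a small constant. Put $\bar v_k=\mathbb Ev_k\in[c,C]$. Independence gives $\|v_k-\bar v_k\|_4\le C\sqrt{\alpha_2}$.

Let $\bar\Lambda_t$ be $\Lambda_t$ with $\psi'(\bar v_k)$ in place of $\psi'(v_k)$. The mean value theorem and Lemma 2(a) give $\|\Lambda_t-\bar\Lambda_t\|_2\le C\sqrt{\alpha_2}$. The variable $\bar\Lambda_t$ is affine in $g$. Its coefficients have magnitude at most $C\alpha_2$ and absolute sum at most $C$, so $\operatorname{Var}\bar\Lambda_t\le C\alpha_2$. Finally, $\mathbb Em_k\ge\mu_*-2M\beta_1^k$, and so

$$-\mathbb E\bar\Lambda_t\ge c\mu_*(1-\beta_2^{T-t+1})-C\alpha_2 .$$

For $t\le T-1/\alpha_2$, Chebyshev's inequality now gives $\Pr(|\Lambda_t|<c)\le C\alpha_2$. By Cauchy–Schwarz and the first claim,

$$\mathbb E\log^-|\Lambda_t|\le C+C\sqrt{\alpha_2}\,(C+\log\alpha_2^{-1})\le C.$$

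There are at most $1/\alpha_2+1$ other indices. They contribute at most $C\alpha_2^{-1}\log\alpha_2^{-1}\le CT$ in total. ∎

**Lemma 6.** *Let $T\ge3$ and $g=\mu+\sigma_aa+\sigma_bb$, where $a,b$ are independent standard Gaussians, $\sigma_a^2+\sigma_b^2=\sigma^2$, and $\sigma_a^2,\sigma_b^2\ge\sigma^2/3$. Then*

$$h(y_3,\dots,y_T\mid b)\ge-CT(1+\log\alpha_2^{-1}).$$

*In the signed case, the right side can be replaced by $-CT$. The same bounds hold given $a$.*

*Proof.* Let $s_t=(m_t,v_t)$ and $\mathcal G_t=(b,s_t,g_{t+1},\dots,g_T)$. Then $\mathcal G_t$ determines $y_{t+1},\dots,y_T$. By (7), given $\mathcal G_t$, the variable $y_t$ is affine in $g_t$ with slope $2\Lambda_t$. Given $b$, the future gradients are independent of $(g_t,s_t)$. The chain rule in reverse time therefore gives

$$h(y_3,\dots,y_T\mid b)\ge\sum_{t=3}^Th(y_t\mid\mathcal G_t)=\sum_{t=3}^T\big[h(g_t\mid s_t,b)+\mathbb E\log|2\Lambda_t|\big]. \tag{8}$$

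The map $(g_1,g_2)\mapsto s_2$ has Jacobian $2\alpha_1\alpha_2(\beta_1g_2-\beta_2g_1)$. It is injective on each side of the line where the Jacobian vanishes, because $v_2$ is a strictly convex quadratic along each level line of $m_2$. Conditioning on the side costs at most one bit, so

$$h(s_2\mid b)\ge h(g_1,g_2\mid b)-1+\mathbb E\log|2\alpha_1\alpha_2(\beta_1g_2-\beta_2g_1)|\ge-C-\log\alpha_2^{-1}.$$

Lemma 2(a) gives $h(s_t\mid b)\le C$. For $t\ge3$, conditioning on $g_t$ gives $h(s_t\mid b)\ge h(s_{t-1}\mid b)+\log(\beta_1\beta_2)$. All these entropies are therefore finite.

The map $(g_t,s_{t-1})\mapsto(g_t,s_t)$ is injective with Jacobian $\beta_1\beta_2$. Hence

$$h(g_t\mid s_t,b)=h(g_t\mid b)+\log(\beta_1\beta_2)+h(s_{t-1}\mid b)-h(s_t\mid b).$$

Summing over $t$, the last two terms telescope, and $\sum_{t=3}^Th(g_t\mid s_t,b)\ge-CT-\log\alpha_2^{-1}$. Substitute this into (8) and apply Lemma 5. ∎

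**Proof of Theorem 1.** Let $A=\{1,\dots,\lfloor n/2\rfloor\}$. For each coordinate $j$, let $Z_j^i\in\mathbb R^T$ be worker $i$'s noise sequence, and put

$$a_j=|A|^{-1/2}\sum_{i\in A}Z^i_j,\qquad b_j=|A^c|^{-1/2}\sum_{i\notin A}Z^i_j.$$

The averaged gradient has the form required by Lemma 6, with $\sigma_a^2=\sigma^2|A|/n$.

Take $G_j=F_T(\mu_{\cdot,j}+\sigma_aa_j+\sigma_bb_j)$, $S=\{3,\dots,T\}$ and $N=T-2\ge T/3$. Then $\nabla_{a_S}G_j=\sigma_ay_S$ and $\nabla_{b_S}G_j=\sigma_by_S$. Lemmas 2(b) and 6 give the analytic hypotheses of Lemma 4, with $K\le C$ and some $\kappa>0$. Neither constant depends on $T$ or $n$, and in the signed case neither depends on $\beta_2$.

The coordinates are independent, so $\sum_jI(Z_j^i;\Pi)\le I(Z^i;\Pi)$ for any $\Pi$, and likewise for a block of workers. We use two choices of $\Pi$.

*First choice: $\Pi=\Pi_{[n]}$.* Lemma 3 lets us apply (F2) conditionally on $\Pi$, which gives

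$$I(a_j;\Pi)\le\frac1{|A|}\sum_{i\in A}I(Z^i_j;\Pi).$$

The corresponding bound holds for $b_j$. Hence $\sum_j[I(a_j;\Pi)+I(b_j;\Pi)]\le2BdT$. The output is a function of $\Pi$.

*Second choice: $\Pi=\Pi_A$.* The bound for $a_j$ still holds, and $\sum_jI(b_j;\Pi)\le B'dT$. The total is at most $(B+B')dT$. The output is a function of $(\Pi,Z^{A^c})$. By Lemma 3, the best such estimate of $G_j$ is $\mathbb E[G_j\mid\Pi,b_j]$.

In both cases, $a_j$ and $b_j$ are independent given $\Pi$, and the squared error in coordinate $j$ is at least $\gamma^2\,\mathbb E\operatorname{Var}(G_j\mid\Pi,b_j)$. Take the better choice, apply Lemma 4 to each coordinate, and use convexity:

$$\mathbb E\|\hat x_T-x_T\|^2\ge\gamma^2dN\,\frac{\kappa^4}{32K}\,4^{-(B+\min\{B,B'\})T/N}.$$

Since $N\ge B$, we have $(B+\min\{B,B'\})T/N\le B+\min\{B,B'\}+4$. The theorem follows. ∎

## 9 Proof of Corollary 1

In this section, constants may depend on $\beta_2$.

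Since $\beta_1^2<\beta_2$, Cauchy–Schwarz gives $|m_k|\le C\sqrt{v_k}$. For $s\le k$ we also have $|g_s|\le(v_k/(\alpha_2\beta_2^{k-s}))^{1/2}$. Moreover, $\psi(v)\le1/\eta$ and $v|\psi'(v)|\le1/\eta$. Substituting these into (7) shows that $|\partial F_t/\partial g_s|\le C$ at every input, uniformly in $s$ and $t$.

Define a comparison run $x^\circ$ with the same noise and with the deterministic means $\mu_t=\nabla f(\mathbb Ex^\circ_{t-1})$, chosen recursively. This run satisfies Assumption 1. By Lemma 2(c), $\|x_t^\circ-\mathbb Ex_t^\circ\|_2\le C\gamma\sqrt{dT}$.

Let $D=\max_{t\le T}\|x_t-x_t^\circ\|_2$, which is finite. The derivative bound and Minkowski's inequality give

$$D\le C\gamma\sum_{s\le T}\|\nabla f(x_{s-1})-\mu_s\|_2\le C\gamma LT\big(D+\gamma\sqrt{dT}\big).$$

If $\gamma LT\le c\sqrt{\mathcal R}$ with $c$ small, then $D\le2Cc\,\gamma\sqrt{dT\mathcal R}$. Theorem 1 gives $\|\hat x_T-x_T^\circ\|_2\ge c_1\gamma\sqrt{dT\mathcal R}$ for some $c_1>0$. Choose $c$ so that $2Cc\le c_1/2$ and $c\le c_1^2/4$. The triangle inequality completes the proof. ∎

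## 10 Proof of Theorem 2

**Proof of Lemma 1.** First consider one sender whose sequence $S_t$ moves by at most $ks'$ in $L^2$ between consecutive multiples of $k$. At each such time $t$, it sends $Q_{2ks',0}(S_t-\hat S_{t-k})$, and the receiver adds this to its estimate. The new error is at most $ks'$ in absolute value. By induction, every quantized argument has $L^2$ norm at most $2ks'$. Each message therefore costs at most four bits in expectation.

The workers use this scheme with $s'=s\sqrt n$. At a transmission time their errors are independent and centered, so the average error has $L^2$ norm at most $ks$.

The server's estimate of $S^{(0)}+\bar S$ thus moves by at most $4ks$ between transmission times. The server broadcasts it by the same scheme with $s'=4s$. At any time, the total error is at most $ks$ from the uplink, $4ks$ from the broadcast, and $2ks$ from the steps since the last transmission. ∎

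**Proof of Theorem 2.** It suffices to treat one coordinate.

*Case $B,B'\ge5$.* Use Algorithm 1. It sends at most $\ell+4+\frac12\le B$ bits per step upward and $\ell'+4+\frac12\le B'$ downward.

Let $e'_t=\tilde g_t-\check g_t$. By dithering, the variables $g_t,e_t^{(1)},\dots,e_t^{(n)},e_t'$ are mutually independent, and they are independent over time. Hoeffding's inequality gives $\|e_t\|_p\le C2^{-\ell}$, and $|e_t'|\le C2^{-\ell'}$. Every stream at which we evaluate $F_t$ below equals $g$ plus independent noise. It therefore has bounded densities, and Lemma 2 applies.

Step 3 computes $S_t^{(i)}=\langle\nabla F_t(\check g),e^{(i)}\rangle$. By (3),

$$S_t^{(0)}+\bar S_t=F_t(g)-(R_t-\mathbb ER_t).$$

Applying the fundamental theorem of calculus twice,

$$R_t=\int_0^1\!\!\int_0^1(e'+\theta e)^\top\,\nabla^2F_t\big(\check g+\theta'(e'+\theta e)\big)\,e\;d\theta'\,d\theta .$$

Use Lemma 2(c) with $p=2^{\ell'}(e'+\theta e)$ and $q=2^\ell e$, recalling that $\ell'\le\ell$. Minkowski's inequality then gives

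$$\operatorname{Var}R_t\le Ct\,4^{-\ell-\ell'}\le Ct\,\mathcal R.$$

Lemma 2(c) also verifies the increment conditions of Lemma 1 with $s=C$. Hence $\|\hat S_t-F_t(g)\|_2\le C\sqrt{t\mathcal R}+C$, as required.

*Case $B\ge5>B'$.* Omit the broadcast of $\check g$ and set $S^{(i)}=0$ for all workers. Redefine

$$R_t=F_t(g)-F_t(\tilde g)=\int_0^1\langle\nabla F_t(\tilde g+\theta e),e\rangle\,d\theta.$$

Lemma 2(c) gives $\operatorname{Var}R_t\le Ct4^{-\ell}\le Ct\mathcal R$. The rest of the argument is unchanged, and the downlink uses half a bit per step.

*Case $B<5$.* Output $\mathbb Ex_t$. Lemma 2(c) suffices, because $\mathcal R\ge4^{-10}$. ∎

## 11 Proof of Theorem 3

**Part (a).** Fix a coordinate $j$ and condition on $\Pi=\Pi_{[n]}$. By Lemma 3, the residuals $\epsilon^i=Z_j^i-\mathbb E[Z_j^i\mid\Pi]\in\mathbb R^T$ are independent and centered. Let $\Sigma_i$ be their covariances, and put $\omega_{ts}=\alpha_2\beta_2^{t-s}\mathbf 1_{s\le t}$.

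Expanding the squares, $v_t$ is a constant, plus terms that each involve one worker, plus

$$\frac{2\sigma^2}n\sum_{i<k}\sum_s\omega_{ts}\,\epsilon_s^i\epsilon_s^k .$$

The terms for distinct pairs are orthogonal to one another, to constants, and to all one-worker terms. Let $\Gamma=\omega^\top\omega$. Then

$$\sum_t\operatorname{Var}(v_t\mid\Pi)\ge\frac{4\sigma^4}{n^2}\sum_{i<k}\operatorname{tr}\big(\Sigma_i(\Sigma_k\circ\Gamma)\big).$$

By (F1), (F5) and Jensen's inequality, the expectation of each trace is at least

$$T\Big(\prod_s\Gamma_{ss}\Big)^{1/T}4^{-[I(Z^i_j;\Pi)+I(Z^k_j;\Pi)]/T},\qquad\Gamma_{ss}=\frac{1-\beta_2}{1+\beta_2}\big(1-\beta_2^{2(T-s+1)}\big).$$

By Lemma 3 and convexity, the exponential factor averages over $j$ to at least $16^{-B}$. Summing over the $n(n-1)/2$ pairs gives the stated bound. The product in the theorem tends to 1 because $\prod_{k\ge1}(1-\beta_2^{2k})>0$.

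**Part (b).** Here constants depend only on $B,\delta,\sigma,M$. Choose $k\ge4$ large. By (F6), there is a code of some block length $d_0$ and rate at most $B-4/k$, whose distortion $D_0\le1$ satisfies $D_0^2\le(1+\delta/4)16^{-B}$.

Each worker encodes the blocks of $z_t^{(i)}$ with this code. It first applies a fresh public random sign and cyclic shift, which the server undoes. The resulting gradient errors $e_t^{(i)}$ are independent over workers and steps. In every coordinate they are centered, with variance $n\sigma^2D_0$ and $L^4$ norm at most $C\sqrt n$. Their average therefore has $L^4$ norm at most $C$.

In each coordinate, the server broadcasts $\check g_t=Q_{2s_0,\ell'}(\tilde g_t)$, with $\ell'$ chosen below. It holds $S_t^{(0)}=\tilde v_t-v_0$, where $\tilde v$ is the variance term of the stream $\tilde g$. Worker $i$ holds

$$S_t^{(i)}=\beta_2S_{t-1}^{(i)}+\alpha_2\big(2\check g_te_t^{(i)}+(e_t^{(i)})^2/n\big),\qquad S_0^{(i)}=0.$$

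A $\beta_2$-moving average of inputs with $L^2$ norm at most $u$ has increments of $L^2$ norm at most $2\alpha_2u$. So Lemma 1 applies with $s=C\alpha_2$. Output $\hat v_t=v_0+\hat S_t$. The budgets $B$ and $B'=\ell'+5$ suffice.

By (1), $v_t-v_0-S_t^{(0)}-\bar S_t$ is the $\beta_2$-moving average of

$$2e'_te_t+n^{-2}\sum_{i\ne i'}e_t^{(i)}e_t^{(i')}.$$

These variables are centered and independent over time. Their variance is at most $2(1-\frac1n)\sigma^4D_0^2+C4^{-\ell'}$. For $\ell'$ large enough, the moving average therefore has second moment at most $(1+\delta/2)V^*$. In every coordinate,

$$\|\hat v_t-v_t\|_2\le\sqrt{(1+\delta/2)V^*}+C\alpha_2 .$$

Since $V^*\ge c\alpha_2$ uniformly in $n\ge2$, the right side is at most $\sqrt{(1+\delta)V^*}$ once $\beta_2$ is close enough to 1. ∎
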